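# Switching Stepsize Strategies for SQP under Hölder Error Bounds: The Threshold Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an SQP algorithm whose merit function penalizes the square root of the constraint violation. It uses first derivatives and convex quadratic programs. Assume that the data are twice continuously differentiable, that the iterates are bounded and do not accumulate at an infeasible stationary point, and that the Hessian approximations are bounded and uniformly positive definite. Then all accumulation points are KKT points, provided that a Hölder error bound with exponent above $1/2$ holds at the feasible ones. Abadie's condition together with a Polyak–Łojasiewicz inequality for the violation is also sufficient. With constraint models of degree $p$, minimized globally, any exponent above $1/(p+1)$ gives Bouligand stationary points. Under uniform bounds, a feasible start and a large initial penalty, we obtain an iteration bound that does not depend on the dimension. At the exponent $1/(p+1)$, no deterministic method using derivatives up to order $p$ has such a bound. Superlinear convergence is retained under the classical local assumptions.

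**Keywords:** Nonlinear Programming, SQP, Global Convergence, Constraint Qualifications, Hölder Error Bounds, Merit Functions

## 1 Introduction

The subject of this paper is the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{ICP}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and Lagrangian $\mathcal L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. We write $\mathcal F$ for the feasible set and

$$P(x)=\max\{0,g^1(x),\dots,g^m(x)\}$$

for the constraint violation. Our global results do not need independent constraint gradients, so an equation may be entered as two inequalities.

Since the work of Han [2], Sequential Quadratic Programming (SQP) has commonly been globalized by a merit function. Tzallas-Regas and Rustem [1] switch between three of them. Their main result [1, Theorem 5.2] gives a subsequence whose accumulation points are KKT points. It assumes that the subproblems are consistent and that their binding gradients are linearly independent.

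These hypotheses have been relaxed elsewhere. Bolte and Pauwels [3] treat elastic SQP methods under an extended Mangasarian–Fromovitz condition, and prove convergence of the whole sequence for semialgebraic data. Much weaker constraint qualifications come from the approximate KKT condition (AKKT) and its strong, complementary and positive variants (SAKKT, CAKKT, PAKKT) [4, 5, 6]; see [7] for an SQP method analyzed in this way. Each variant has a weakest *regularity* condition that turns it into the KKT conditions, and each of these implies Abadie's condition. Another line of work assumes the linear error bound $\operatorname{dist}(x,\mathcal F)=O(P(x))$, or a Polyak–Łojasiewicz inequality for the squared violation [8, 9]. These are the weakest hypotheses we know under which a general-purpose method has been shown to reach KKT points.

Without them, a stationarity residual may tend to zero along a sequence whose limit has a feasible descent direction; compare [10]. Projected gradient descent avoids such limits if exact projections onto $\mathcal F$ are available [11]. There are also methods designed for particular structures, such as complementarity constraints [12].

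We ask how weak an error bound $\operatorname{dist}(x,\mathcal F)=O(P(x)^\theta)$ can be if a method is to find stationary points from derivatives alone. In items 1 and 2 below we assume smooth data, bounded iterates, bounded and uniformly positive definite matrices, and no accumulation at an infeasible stationary point.

1. With first derivatives and convex subproblems, all accumulation points are KKT points if $\operatorname{dist}(x,\mathcal F)=o(\sqrt{P(x)})$ near the feasible ones. Abadie's condition and a Polyak–Łojasiewicz inequality for $P$ itself, rather than $P^2$, also suffice. Subsequential convergence under the regularity conditions above is retained (for CAKKT, with analytic constraints). Example 7.1 is covered by our result and by none of the earlier conditions just listed.
2. With Taylor models of degree $p$, any $\theta>1/(p+1)$ gives Bouligand stationarity, and hence the KKT conditions under Guignard's qualification. For $p\ge2$ the subproblems are nonconvex and must be solved globally.
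3. Under uniform bounds, a feasible start and a large initial penalty, $O(\epsilon^{-2p\theta/((p+1)\theta-1)})$ iterations bring the method within $\epsilon$ of a feasible $\epsilon$-stationary point. The constant does not depend on $n$ or $m$. For $\theta=1/(p+1)$, every deterministic method of order $p$ needs a number of evaluations that grows with $n$.

Several ingredients are known. Fractional powers of the violation were studied as exact penalties in [13, 14]. Elastic subproblems and correction steps go back to [15, 16], and regularized Taylor models are treated in [17]. Lemma 5.6 adapts the observation in [18] that a short proximal-linear step lies near an almost stationary point. The accuracy criterion in item 3 follows [19], and the lower bound uses the standard resisting oracle argument, as in [20]. The idea specific to this paper is to match the power in the merit function to the order of the correction. After one correction, the penalty term is then bounded by a multiple of the distance to $\mathcal F$ before the correction.

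Section 2 fixes the framework. Section 3 describes the stepsize strategies and Section 4 states the algorithm. Sections 5 and 6 contain the global and local results, and Section 7 gives examples.

Norms are Euclidean, superscripts denote components, and the columns of $\nabla g$ are the constraint gradients. A *dyadic* stepsize is one of $1,\frac12,\frac14,\dots$. Iteration subscripts are dropped when no confusion can arise.

## 2 Algorithmic Framework

Fix an integer $p\ge1$ and put $q=p+1$. The SQP method is the case $p=1$. The merit function is

$$\Phi(x;\sigma)=f(x)+\sigma P(x)^{1/q}.$$

Let $\ell(x;d)$ be obtained from $P(x+d)$ by replacing each $g^i$ with its Taylor polynomial of degree $p$ at $x$. Let $\ell_1(x;d)$ be the corresponding model of degree one.

For $y\in\mathcal F$, let $T(y)$ be the Bouligand tangent cone of $\mathcal F$. It is contained in the linearized cone

$$T_{\rm lin}(y)=\{u:\langle\nabla g^i(y),u\rangle\le0\text{ whenever }g^i(y)=0\}.$$

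*Abadie's condition* says that the two cones coincide, and *Guignard's condition* says that their polars do. Put

$$\chi(y)=\max\{-\langle\nabla f(y),u\rangle:u\in T(y),\ \|u\|\le1\}.$$

The point $y$ is *B-stationary* if $\chi(y)=0$. Local minimizers and KKT points are B-stationary. Under Guignard's condition, B-stationary points are KKT points.

For infeasible $x$, the slope of the violation is

$$\operatorname{sl}(x)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla g^i(x):g^i(x)=P(x)\}\big).$$

We call $x$ an *infeasible stationary point* if $\operatorname{sl}(x)=0$. At a feasible point $x_*$ we consider two conditions, in which $x$ ranges over infeasible points:

$$\operatorname{dist}(x,\mathcal F)=o\big(P(x)^{1/q}\big)\quad\text{as }x\to x_*, \tag{EB$_p$}$$

$$\operatorname{sl}(x)\ge c\sqrt{P(x)}\quad\text{for some }c>0\text{ and all }x\text{ near }x_*. \tag{PL}$$

A local error bound with exponent $\theta>1/q$ implies (EB$_p$). Moreover, (EB$_1$) implies Abadie's condition, because $P(x_*+tu)=O(t^2)$ for $u\in T_{\rm lin}(x_*)$ and $t\downarrow0$.

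We use the following assumptions.

**(A1)** $f$ and $g$ are twice continuously differentiable, and $g$ has locally Lipschitz derivatives of order $p$.

**(A2)** The iterates $x_k$ are bounded.

**(B1)** The matrices $B_k$ are symmetric and $\beta_1I\preceq B_k\preceq\beta_2I$, where $\beta_1>0$.

By (A1), on any ball there are constants $M,L\ge1$ such that

$$\|\nabla f(x)\|\le M,\quad |f(x+d)-f(x)-\langle\nabla f(x),d\rangle|\le L\|d\|^2,\quad |P(x+d)-\ell(x;d)|\le L\|d\|^q, \tag{1}$$

$$|P(x+d)-\ell_1(x;d)|\le L\|d\|^2. \tag{2}$$

## 3 Stepsize Strategies

Three strategies propose trial points, and the merit function decides between them. The first provides fast local convergence. The second moves away from feasible points that are not stationary. The third handles infeasibility and controls the penalty parameter.

### 3.1 The Unit Step

If the usual subproblem

$$\min_d\ \langle\nabla f(x_k),d\rangle+\tfrac12\langle d,B_kd\rangle\quad\text{subject to } g(x_k)+\nabla g(x_k)^Td\le0 \tag{QPS}$$

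is consistent, let $(d_k,\mu_{k+1})$ be a KKT pair and put $A_k=\{i:\mu_{k+1}^i>0\}$. Starting from $x_k+d_k$, apply $q$ times the Newton correction

$$y\mapsto y-\big(\nabla g^{A_k}(y)^T\big)^\dagger g^{A_k}(y),$$

where $\dagger$ denotes the pseudoinverse. Call the result $\hat y_k$. If (QPS) is inconsistent, put $\hat y_k=x_k$.

### 3.2 The Corrected Arc Search

The *correction* of a point $y$ is $R(y)=y+s$, where $s$ is a global minimizer of

$$\ell(y;s)+\|s\|^q. \tag{3}$$

For a stepsize $\alpha$, let $d_k(\alpha)$ be a global minimizer of

$$m_\alpha(d)=\langle\nabla f(x_k),d\rangle+\frac1{2\alpha}\langle d,B_kd\rangle+\alpha^{-p}\ell(x_k;d), \tag{4}$$

and put $y_k(\alpha)=R(x_k+d_k(\alpha))$.

Both functions are continuous and coercive, so the minimizers exist. For $p=1$ both are strongly convex, and each is minimized by a convex quadratic program with one slack variable.

### 3.3 The Penalty Step

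Suppose that $P(x_k)>0$. Define

$$\rho_k=\frac{\sigma_k}{q}P(x_k)^{1/q-1},\qquad h_k(w)=\frac{\langle\nabla f(x_k),w\rangle}{\rho_k}+\ell_1(x_k;w).$$

Let $v_k$ minimize $h_k(w)+\frac12\|w\|^2$, and put $\phi_k=h_k(0)-h_k(v_k)$. Since $-v_k\in\partial h_k(v_k)$,

$$h_k(w)\ge h_k(v_k)-\langle v_k,w-v_k\rangle\ \text{ for all }w,\qquad \phi_k\ge\|v_k\|^2. \tag{5}$$

The trial point is $x_k+\alpha_kv_k$, where $\alpha_k$ is the largest dyadic $\alpha$ with

$$\Phi(x_k+\alpha v_k;\sigma_k)\le\Phi(x_k;\sigma_k)-\tfrac12\alpha\rho_k\phi_k. \tag{6}$$

## 4 Algorithm Formulation

**Algorithm 1.** Choose $x_0$, $B_0$ and $\sigma_0\ge2$. For $k=0,1,\dots$:

1. Form the trial points $x_k$, $\hat y_k$, and $y_k(\alpha)$ for all dyadic $\alpha\ge1/(k+1)$.
2. If $P(x_k)>0$, add the trial points $R(x_k)$ and $x_k+\alpha_kv_k$.
3. Let $x_{k+1}$ be a trial point with the least value of $\Phi(\cdot\,;\sigma_k)$. Put $\Delta_k=\Phi(x_k;\sigma_k)-\Phi(x_{k+1};\sigma_k)\ge0$.
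4. Set $\sigma_{k+1}=2\sigma_k$ if
$$P(x_k)>0,\qquad \phi_k\le(\rho_k\sigma_k)^{-2},\qquad \Delta_k<P(x_k)^{1/q}. \tag{7}$$
Otherwise set $\sigma_{k+1}=\sigma_k$.
5. Choose $B_{k+1}$.

We write $\mathcal K$ for the set of iterations at which (7) holds. Iteration $k$ solves $O(\log(k+2))$ subproblems.

If $f$ is bounded below, then $P(x_k)^{1/q}+(f(x_k)-\inf f)/\sigma_k$ is nonincreasing. In that case (A2) holds whenever $P$ has bounded level sets.

## 5 Global Convergence

The main result is Theorem 5.1. In Sections 5.1–5.3 we assume (A1), (A2) and (B1). Since $P(x_k)$ is bounded and $q\ge2$, there is $c_1>0$ such that

$$\rho_k\ge c_1\sigma_k,\qquad \rho_k^2P(x_k)\ge c_1\sigma_k^2\qquad\text{whenever }P(x_k)>0. \tag{8}$$

Comparison with the zero step shows that the $v_k$ are bounded and that $\|R(y)-y\|^q\le P(y)$. Also, $m_\alpha(d)\le0$ implies $\|d\|\le2\alpha\|\nabla f(x_k)\|/\beta_1$. None of these bounds involves $L$. We may therefore fix one ball containing all the points used below, and take $M$ and $L$ for that ball.

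### 5.1 The Corrected Arc Search

The first lemma holds without any regularity of the constraints.

**Lemma 5.1 (The correction)** *Let $C_0=2(L+1)$. For any points $y$ and $z$,*

$$\Phi(R(y);\sigma)\le f(y)+C_0(M+\sigma)\big(P(z)^{1/q}+\|z-y\|\big). \tag{9}$$

*In particular, $\Phi(R(y);\sigma)\le f(y)+C_0(M+\sigma)\operatorname{dist}(y,\mathcal F)$.*

**Proof:** Comparing $s$ with $z-y$ in (3) and using (1) gives

$$\ell(y;s)+\|s\|^q\le P(z)+(L+1)\|z-y\|^q.$$

Also $P(y+s)\le\ell(y;s)+L\|s\|^q$. Since $q\ge2$, both $\|s\|$ and $P(y+s)^{1/q}$ are at most $(L+1)(P(z)^{1/q}+\|z-y\|)$. Now use $f(y+s)\le f(y)+M\|s\|$. □

The next lemma shows that (4) detects a nearby feasible point with a lower objective value. For $\epsilon\in(0,1]$ put

$$\tau=\tau(\epsilon)=\frac{\epsilon}{4\beta_2+8L}.$$

**Lemma 5.2** *Let $0<\alpha\le\min\{1,\beta_1/(8L)\}$, and suppose that some $z\in\mathcal F$ satisfies*

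$$\|z-x_k\|\le\tau\alpha,\qquad \langle\nabla f(x_k),z-x_k\rangle\le-\epsilon\tau\alpha/4. \tag{10}$$

*Put $d=d_k(\alpha)$ and $D=-\langle\nabla f(x_k),d\rangle$. Then, with $C_1$ depending only on $p,M,L,\beta_1$,*

$$\epsilon\tau\alpha/8\le D\le C_1\alpha,\qquad \|d\|\le C_1\alpha,\qquad P(x_k+d)\le C_1\alpha^pD. \tag{11}$$

*If in addition*

$$C_0(M+\sigma)\operatorname{dist}(x_k+d,\mathcal F)\le D/4, \tag{12}$$

*then $\Phi(y_k(\alpha);\sigma)\le\Phi(x_k;\sigma)-\epsilon\tau\alpha/16$.*

**Proof:** By (1), $\ell(x;z-x)\le L(\tau\alpha)^q$. Since $\tau\le1$,

$$m_\alpha(d)\le m_\alpha(z-x)\le\alpha\big(-\epsilon\tau/4+(\beta_2/2+L)\tau^2\big)=-\epsilon\tau\alpha/8.$$

Hence

$$D\ge\frac{\epsilon\tau\alpha}{8}+\frac{\beta_1}{2\alpha}\|d\|^2+\alpha^{-p}\ell(x;d).$$

Together with $D\le M\|d\|$, this gives $\|d\|\le2M\alpha/\beta_1$ and the bounds on $D$. It also gives $\|d\|^2\le2\alpha D/\beta_1$ and $\ell(x;d)\le\alpha^pD$. The last bound in (11) then follows from $P(x+d)\le\ell(x;d)+L\|d\|^{p-1}\|d\|^2$.

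Finally, $f(x+d)\le f(x)-D+2L\alpha D/\beta_1\le f(x)-3D/4$. Lemma 5.1 and (12) yield $\Phi(y(\alpha);\sigma)\le f(x)-D/2$, and $f(x)\le\Phi(x;\sigma)$. □

**Lemma 5.3 (Uniform decrease)** *Fix $\sigma$. Let a subsequence of $\{x_k\}$ converge to a feasible point $x_*$ that is not B-stationary. Suppose that either*

*(i) (EB$_p$) holds at $x_*$, or*

*(ii) $p=1$ and Abadie's condition holds at $x_*$.*

*Then there are a dyadic $\alpha$ and $\delta>0$ such that $\Phi(y_k(\alpha);\sigma)\le\Phi(x_k;\sigma)-\delta$ for infinitely many $k$.*

**Proof:** (i) There are $\epsilon\in(0,1]$ and feasible points $z_j\to x_*$, $z_j\ne x_*$, with

$$\langle\nabla f(x_*),z_j-x_*\rangle\le-\epsilon\|z_j-x_*\|.$$

For large $j$, choose a dyadic $a_j$ with $\tau a_j/2\le\|z_j-x_*\|<\tau a_j$. Define

$$\eta_j=\sup\{\operatorname{dist}(y,\mathcal F)/a_j:\ \|y-x_*\|\le(1+C_1)a_j,\ P(y)\le C_1^2a_j^q\}.$$

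By (EB$_p$), $\eta_j\to0$. Fix $j$ so large that $a_j\le\beta_1/(8L)$ and $C_0(M+\sigma)\eta_j\le\epsilon\tau/32$.

Whenever $x_k$ is close enough to $x_*$, we have $\|x_k-x_*\|\le a_j$, and (10) holds with $z=z_j$ and $\alpha=a_j$. By (11), $\operatorname{dist}(x_k+d,\mathcal F)\le\eta_ja_j$. Thus (12) holds, and Lemma 5.2 gives the decrease.

(ii) Pass to a further subsequence on which $B_k\to B_*$. Let $\bar u$ minimize

$$Q(u)=\langle\nabla f(x_*),u\rangle+\tfrac12\langle u,B_*u\rangle$$

over $T_{\rm lin}(x_*)$. This cone contains a descent direction, so $Q(\bar u)<0$ and $\langle\nabla f(x_*),\bar u\rangle<0$.

Write $\alpha u_\alpha$ for the minimizer of (4) with data $(x_*,B_*)$. Then $u_\alpha$ minimizes

$$Q(u)+\alpha^{-1}\max\Big\{0,\ \max_i\big(g^i(x_*)/\alpha+\langle\nabla g^i(x_*),u\rangle\big)\Big\}.$$

For small $\alpha$ the second term vanishes at $\bar u$, so the minimum is at most $Q(\bar u)$. Hence $u_\alpha$ is bounded as $\alpha\to0$, and each of its limit points $u$ lies in $T_{\rm lin}(x_*)$ and satisfies $Q(u)\le Q(\bar u)$. It follows that $u_\alpha\to\bar u$.

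By Abadie's condition there are $t_j\downarrow0$ and $w_j\to\bar u$ with $x_*+t_jw_j\in\mathcal F$. Choose a dyadic $a_j=\lambda_jt_j$ with $\lambda_j\in(\frac12,1]$, and put

$$z_j=x_*+a_j\bar u+\lambda_j^2t_j(w_j-\bar u).$$

For each constraint active at $x_*$, second-order expansions give

$$g^i(z_j)=\lambda_j^2\,g^i(x_*+t_jw_j)+(\lambda_j-\lambda_j^2)t_j\langle\nabla g^i(x_*),\bar u\rangle+o(t_j^2).$$

The first two terms are nonpositive, so $\sqrt{P(z_j)}=o(a_j)$. Also $\|z_j-x_*-a_ju_{a_j}\|=o(a_j)$. With $y=x_*+a_ju_{a_j}$ and $z=z_j$, the right side of (9) therefore equals

$$f(x_*)+a_j\langle\nabla f(x_*),\bar u\rangle+o(a_j).$$

Fix $j$ for which this is less than $f(x_*)$.

For fixed $\alpha=a_j$, the minimizer of the strongly convex function (4) depends continuously on $(x_k,B_k)$. Applying (9) with the same $z_j$, we obtain along the subsequence

$$\limsup\Phi(y_k(a_j);\sigma)<f(x_*)=\lim\Phi(x_k;\sigma).\qquad\square$$

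### 5.2 The Penalty Step

At an infeasible iterate put

$$\psi(w)=\frac{f(x_k+w)-f(x_k)}{\rho_k}+P(x_k+w).$$

By (1), (2) and (8), there is $L'\ge1$, independent of $k$, with

$$|\psi(w)-h_k(w)|\le L'\|w\|^2. \tag{13}$$

**Lemma 5.4** *The stepsize in (6) exists and satisfies $\alpha_k\ge1/(4L')$.*

**Proof:** We use the concavity of $t^{1/q}$, then (13), the convexity of $h$ and (5):

$$\Phi(x+\alpha v;\sigma)-\Phi(x;\sigma)\le\rho\big(\psi(\alpha v)-\psi(0)\big)\le-\alpha\rho\phi(1-L'\alpha).$$

Thus (6) holds for all $\alpha\le1/(2L')$. □

The same argument, with a constant depending on $k$, shows that the search is finite even without (A2).

**Lemma 5.5** *If $P(x_k)>0$ and*

$$C_0(M+1)\operatorname{dist}(x_k,\mathcal F)\le\tfrac12P(x_k)^{1/q}, \tag{14}$$

*then $\Delta_k\ge P(x_k)^{1/q}$, and so $k\notin\mathcal K$.*

**Proof:** Since $M+\sigma\le(M+1)\sigma$, Lemma 5.1 gives $\Phi(R(x);\sigma)\le\Phi(x;\sigma)-\frac\sigma2P(x)^{1/q}$. The claim follows from $\sigma\ge2$. □

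**Lemma 5.6** *Let $\mathcal K$ be infinite. For large $k\in\mathcal K$ there are points $\tilde x_k$ and multipliers $\tilde\mu_k\ge0$ with $\sum_i\tilde\mu_k^i=\rho_k$ such that $\tilde x_k-x_k\to0$ and*

$$\nabla\mathcal L(\tilde x_k,\tilde\mu_k)\to0,\qquad \tilde\mu_k^i>0\ \Rightarrow\ g^i(\tilde x_k)=P(\tilde x_k)>0,\qquad \rho_k^2P(\tilde x_k)\to\infty. \tag{15}$$

**Proof:** In this proof $C$ denotes constants independent of $k$. By (5), (7) and (8), $\|v\|\le1/(\rho\sigma)\to0$.

Let $w$ minimize $\psi(w)+(L'+1)\|w\|^2$ over the closed unit ball, and put $\tilde x=x+w$. Comparison with $v$, using (13), gives

$$h(w)+\|w\|^2\le h(v)+(2L'+1)\|v\|^2.$$

By (5), $\|w\|^2\le\|v\|\|w\|+2L'\|v\|^2$. Hence $\|w\|\le C/(\rho\sigma)$, and $w$ is interior to the ball for large $k$.

Next, (13), (5) and $h(v)=P(x)-\phi$ give

$$P(\tilde x)\ge P(x)-\phi-\|v\|\|w\|-L'\|w\|^2-\frac{M\|w\|}{\rho}\ge P(x)-\frac{C}{\rho^2\sigma}.$$

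By (8), $\rho^2P(\tilde x)\ge c_1\sigma^2-C/\sigma\to\infty$. In particular $\tilde x$ is infeasible for large $k$.

The optimality condition for $w$ provides convex weights $\nu$, supported on $\{i:g^i(\tilde x)=P(\tilde x)\}$, with

$$\nabla f(\tilde x)/\rho+\nabla g(\tilde x)\nu+2(L'+1)w=0.$$

With $\tilde\mu=\rho\nu$ we obtain $\|\nabla\mathcal L(\tilde x,\tilde\mu)\|\le C/\sigma\to0$. □

The last relation in (15) is the gain from the fractional power. It restricts the approximate KKT sequences that can drive the penalty parameter to infinity.

### 5.3 Overall Algorithm

**Theorem 5.1 (Algorithm convergence)** *Let (A1), (A2) and (B1) hold.*

1. *If $\mathcal K$ is finite, every accumulation point $x_*$ of $\{x_k\}$ is feasible. It is B-stationary if (EB$_p$) holds at $x_*$. When $p=1$, it is a KKT point if Abadie's condition holds at $x_*$.*
2. *If $\mathcal K$ is infinite, every accumulation point $x_*$ of $\{x_k\}_{k\in\mathcal K}$ is the limit of a sequence satisfying (15). It is either an infeasible stationary point, or a feasible point at which both (EB$_p$) and (PL) fail.*

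**Proof:** 1. For large $k$ the penalty parameter has a constant value $\sigma$. The sequence $\Phi(x_k;\sigma)$ is then nonincreasing and bounded, so $\Delta_k\to0$.

Suppose that a subsequence converges to an infeasible point. Along it, $\rho_k$ is bounded and $\Delta_k<P(x_k)^{1/q}$ eventually. Since (7) fails, $\phi_k>(\rho_k\sigma)^{-2}$. Lemma 5.4 then gives $\Delta_k\ge1/(8L'\rho_k\sigma^2)$, which contradicts $\Delta_k\to0$. So every accumulation point is feasible.

Each fixed dyadic $\alpha$ is tried at all large iterations. Lemma 5.3 and $\Delta_k\to0$ therefore show that $x_*$ is B-stationary under either hypothesis. Under Abadie's condition this is the KKT property.

2. The first assertion is Lemma 5.6. By (15),

$$\operatorname{sl}(\tilde x_k)\le\frac{M+o(1)}{\rho_k}=o\big(\sqrt{P(\tilde x_k)}\big).$$

If $x_*$ is infeasible, a limit of the weights $\tilde\mu_k/\rho_k$ shows that $\operatorname{sl}(x_*)=0$. If $x_*$ is feasible, the estimate contradicts (PL). Finally, (EB$_p$) would imply (14) at all infeasible iterates near $x_*$. By Lemma 5.5, none of these could have its index in $\mathcal K$. □

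**Corollary 5.1** *Let (A1), (A2) and (B1) hold, and suppose that no accumulation point is an infeasible stationary point.*

*(a) Let $p=1$. Suppose that each feasible accumulation point satisfies either (EB$_1$), or both Abadie's condition and (PL). Then $\sigma_k$ is eventually constant and every accumulation point is a KKT point.*

*(b) Let $p\ge1$. Suppose that each feasible accumulation point satisfies (EB$_p$). Then $\sigma_k$ is eventually constant and every accumulation point is B-stationary. Those that satisfy Guignard's condition are KKT points.*

*(c) Let $p=1$. Suppose that each feasible accumulation point satisfies a condition in (a), or is AKKT-, SAKKT- or PAKKT-regular. Then there is a subsequence all of whose accumulation points are KKT points. If $g$ is real analytic, CAKKT-regularity may be added to the list.*

**Proof:** In (a) and (b), part 2 of the theorem shows that $\mathcal K$ is finite, and part 1 applies.

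The regularity conditions in (c) imply Abadie's condition [4, 5, 6]. This settles the case of finite $\mathcal K$.

If $\mathcal K$ is infinite, take the subsequence indexed by $\mathcal K$. Its accumulation points are feasible and satisfy neither condition in (a). By (15), the Lagrangian gradient tends to zero and positive multipliers occur only on strictly violated constraints. These properties imply AKKT, SAKKT and PAKKT, and the corresponding regularity condition gives the KKT property.

CAKKT requires in addition that $\sum_i\tilde\mu_k^i|g^i(\tilde x_k)|\to0$. For analytic $g$, the nonsmooth Łojasiewicz inequality [21] states that $\operatorname{sl}(x)\ge cP(x)^\vartheta$ at infeasible points near $x_*$, for some $c>0$ and $\vartheta<1$. Since $\rho_k\operatorname{sl}(\tilde x_k)$ is bounded, the sum equals $\rho_kP(\tilde x_k)=O(P(\tilde x_k)^{1-\vartheta})\to0$. □

To compare with [1, Theorem 5.2], suppose that (QPS) at an accumulation point $x_*$ is consistent and has independent binding gradients. Then some $d$ satisfies $g(x_*)+\nabla g(x_*)^Td<0$. This excludes infeasible stationarity. At a feasible point it is the Mangasarian–Fromovitz condition, which implies the linear error bound [22] and hence (EB$_1$). Thus (a) needs less of the constraints than [1], and its conclusion covers every accumulation point.

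### 5.4 An Iteration Bound

Call $x$ an *$\epsilon$-solution* if some $y\in\mathcal F$ satisfies $\|y-x\|\le\epsilon$ and $\chi(y)\le\epsilon$. Under Abadie's condition, $\chi(y)\le\epsilon$ means that $\|\nabla\mathcal L(y,\mu)\|\le\epsilon$ for some $\mu\ge0$ with exact complementarity.

**Theorem 5.2** *Let (A1) and (B1) hold, and let (1) hold on all of $\mathbb R^n$. Let $x_0$ be feasible, with $f(x_0)-\inf f\le\Gamma<\infty$. Suppose that, for some $\theta\in(1/q,1]$,*

$$\operatorname{dist}(x,\mathcal F)\le\kappa P(x)^\theta\quad\text{whenever }P(x)\le1.$$

*There is $\bar\sigma$, depending only on $p,\theta,\kappa,M,L,\Gamma$, with the following property. If $\sigma_0\ge\bar\sigma$, then for every $\epsilon\in(0,1]$ some iterate $x_k$ with*

$$k\le C\,\epsilon^{-2p\theta/(q\theta-1)}$$

*is an $\epsilon$-solution. The constant $C$ depends only on the same quantities and on $\beta_1,\beta_2,\sigma_0$.*

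**Proof:** Lemmas 5.1, 5.2 and 5.5 use only (1) and (B1), so they apply here. Choose $\bar P\in(0,1]$ with $C_0(M+1)\kappa\bar P^{\theta-1/q}\le\frac12$, and put $\bar\sigma=\max\{2,\Gamma\bar P^{-1/q}\}$.

As long as $\sigma_k=\sigma_0$, we have $\Phi(x_k;\sigma_0)\le f(x_0)$. Hence $P(x_k)\le\bar P$ and (14) holds. By Lemma 5.5 and induction, the penalty parameter never changes, and

$$\Delta_k\ge P(x_k)^{1/q}\ge\operatorname{dist}(x_k,\mathcal F),\qquad \sum_k\Delta_k\le\Gamma. \tag{16}$$

Let $\alpha$ be the largest dyadic number not exceeding $c\,\epsilon^{2(1-\theta)/(q\theta-1)}$, where $c\le\min\{1,\beta_1/(8L)\}$ is fixed below. Put $\delta=\tau\alpha/2\le\epsilon/(16L)$. Let $k\ge1/\alpha$, and suppose that $x=x_k$ is not an $\epsilon$-solution. We claim that

$$\Delta_k\ge\epsilon\tau\alpha/(16M). \tag{17}$$

If $\operatorname{dist}(x,\mathcal F)>\epsilon\delta/(4M)$, this follows from (16). Otherwise take $\hat x\in\mathcal F$ with $\|\hat x-x\|\le\epsilon\delta/(4M)$. Let $z$ minimize $f(z)+\epsilon\|z-\hat x\|$ over the feasible points with $\|z-\hat x\|\le\delta$. Then $\|z-x\|\le2\delta\le\epsilon$.

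If $\|z-\hat x\|<\delta$, then $\chi(z)\le\epsilon$, which is excluded. So $\|z-\hat x\|=\delta$, and

$$f(z)\le f(\hat x)-\epsilon\delta\le f(x)-\tfrac34\epsilon\delta.$$

By (1), $\langle\nabla f(x),z-x\rangle\le-\frac34\epsilon\delta+4L\delta^2\le-\frac12\epsilon\delta$. This is (10).

For small $c$, (11) gives $P(x+d)\le1$. Since $D$ is at least a constant multiple of $\epsilon^2\alpha$,

$$\frac{\operatorname{dist}(x+d,\mathcal F)}{D}\le\kappa C_1^\theta\alpha^{p\theta}D^{\theta-1}\le C'\alpha^{q\theta-1}\epsilon^{-2(1-\theta)}\le C'c^{\,q\theta-1},$$

where $C'$ does not depend on $c$ or $\epsilon$. Because $q\theta>1$, we can fix $c$ so that (12) holds with $\sigma=\sigma_0$. Lemma 5.2 now gives (17).

By (16) and (17), an $\epsilon$-solution occurs within $1/\alpha+O(\epsilon^{-2}/\alpha)$ iterations. Finally,

$$2+\frac{2(1-\theta)}{q\theta-1}=\frac{2p\theta}{q\theta-1}.\qquad\square$$

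For the SQP method the bound is $O(\epsilon^{-2\theta/(2\theta-1)})$. It equals $O(\epsilon^{-2})$ under a linear error bound, and its exponent tends to infinity as $\theta\downarrow\frac12$.

### 5.5 The Threshold

By a *method of order $p$* we mean one that learns about $f$ and $g$ only by evaluating them and their derivatives up to order $p$. For a unit vector $a\perp e_1$, write $t=\langle e_1,x\rangle$ and $w=\langle a,x\rangle$. Consider the problem with

$$f(x)=\sqrt{1+(t-2)^2},\qquad g(x)=\gamma(t)-|w|^q,\qquad \gamma(t)=\frac{t^{2q+1}}{1+t^{2q}},\qquad x_0=0. \tag{18}$$

**Theorem 5.3** *Problem (18) satisfies the hypotheses on the data in Theorem 5.2, except that $\theta=1/q$. Its constants depend only on $p$. It has global solutions, has no infeasible stationary point, and satisfies Abadie's condition at every feasible point.*

*There is $\epsilon_0>0$, depending only on $p$, such that for $n\ge3$ no deterministic method of order $p$ returns an $\epsilon_0$-solution for every $a$ using at most $n-3$ evaluations.*

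**Proof:** The first two derivatives of $f$ and the $q$th derivative of $\gamma$ are bounded, and the $p$th derivative of $|w|^q$ is Lipschitz. Hence (A1) holds, and (1) holds globally.

Put $r(t)=\max\{0,\gamma(t)\}^{1/q}$, so that $\mathcal F=\{|w|\ge r(t)\}$. The feasible points with $t=2$ are global solutions. At an infeasible point,

$$\operatorname{dist}(x,\mathcal F)\le r(t)-|w|\le\big(r(t)^q-|w|^q\big)^{1/q}=P(x)^{1/q}.$$

Since $\gamma'(t)>0$ for $t\ne0$, the gradient of $g$ vanishes only where $t=w=0$. Such points are feasible, and at them every direction $u$ with $\langle a,u\rangle\ne0$ is a feasible direction. Their tangent cone is therefore $\mathbb R^n$. This proves the assertions about the problem.

The function $r$ is nondecreasing, and it is 1-Lipschitz on $(-\infty,\frac13]$. Put $\epsilon_0=\frac12r(\frac13)<\frac12$. A feasible point $y$ with $|w|\le\epsilon_0$ has $t<\frac13$. At such a point $e_1\pm a$ is a feasible direction, where the sign is that of $w$ (either sign if $w=0$). Since $\partial f/\partial t\le-1/\sqrt2$ there, $\chi(y)\ge\frac12$. Hence no point with $w=0$ is an $\epsilon_0$-solution.

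Now run the method with $\gamma(t)$ in place of $g$, for at most $n-3$ evaluations. The evaluation points, the output (if there is one) and $e_1$ span a proper subspace of $\mathbb R^n$. Choose $a$ orthogonal to that subspace. All derivatives of $|w|^q$ up to order $p$ vanish at $w=0$, so the method behaves identically on (18). It either needs a further evaluation or returns a point with $w=0$. □

The same problem shows that $o$ cannot be replaced by $O$ in (EB$_1$) in Corollary 5.1(a), even if Abadie's condition is added. Take $n=2$, $a=e_2$ and $B_k=I$. Add the constraint $t\ge-1$, which creates no infeasible stationary point and no KKT point on the line $w=0$. Algorithm 1 never leaves that line. Its iterates are bounded, because $P$ is coercive on the line and $f$ is bounded below. None of its accumulation points is a KKT point.

## 6 Local Convergence

The fractional power penalizes small violations heavily, so it might be expected to aggravate the Maratos effect. The corrections of Section 3.1 prevent this. Condition (19) below is the usual one of Boggs, Tolle and Wang [23].

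**Theorem 6.1** *Let (A1) and (B1) hold. Let $x_k\to x_*$, where $x_*$ is feasible and the gradients indexed by its active set $A$ are linearly independent. Then $\sigma_k$ has a final value $\sigma$, and $x_*$ is a KKT point with a unique multiplier $\mu_*$. Suppose that strict complementarity holds.*

1. *For large $k$, (QPS) is consistent and $A_k=A$.*
2. *Suppose also that $H=\nabla^2\mathcal L(x_*,\mu_*)$ is positive definite on the null space of $J=\nabla g^A(x_*)^T$, and that*
$$\Pi(B_k-H)d_k=o(\|d_k\|), \tag{19}$$
*where $\Pi$ is the orthogonal projector onto that null space. Then $\Phi(\hat y_k;\sigma)<\Phi(x_k;\sigma)$ for all large $k$ with $x_k\ne x_*$, and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

**Proof:** Linear independence implies the linear error bound and Guignard's condition. The first assertion thus follows from Corollary 5.1(b).

Linear independence also gives feasible points of (QPS) that tend to zero. Hence $d_k$ is bounded, and each of its limit points $d$ lies in $T_{\rm lin}(x_*)$ and satisfies $\langle\nabla f(x_*),d\rangle+\frac12\beta_1\|d\|^2\le0$. Since $x_*$ is a KKT point, $d=0$. The multipliers of inactive constraints therefore vanish for large $k$. The relation

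$$\nabla\mathcal L(x_k,\mu_{k+1})+B_kd_k=0 \tag{20}$$

then gives $\mu_{k+1}\to\mu_*$. Part 1 follows from strict complementarity.

Put $e=x_k-x_*$ and $d=d_k$. The linearized constraints in $A$ are binding, so $J(e+d)=o(\|e\|+\|d\|)$. Since $\Pi\nabla\mathcal L(x_*,\mu_{k+1})=0$, (19) and (20) give $\Pi H(e+d)=o(\|e\|+\|d\|)$. The map $u\mapsto(Ju,\Pi Hu)$ is injective. Hence $e+d=o(\|e\|)$ and $g^A(x_k+d)=O(\|e\|^2)$.

Each Newton correction has length $O(\|g^A\|)$ and squares $\|g^A\|$ up to a constant factor. Thus $\hat y_k-x_*=o(\|e\|)$ and $g^A(\hat y_k)=O(\|e\|^{2^{q+1}})$. Since $2^q>q$,

$$\Phi(\hat y_k;\sigma)=\mathcal L(\hat y_k,\mu_*)-\langle\mu_*,g(\hat y_k)\rangle+\sigma P(\hat y_k)^{1/q}=f(x_*)+o(\|e\|^2).$$

The second-order condition gives quadratic growth of $f$ on $\mathcal F$ near $x_*$. Passing to a nearest feasible point and using the linear error bound, we find $c,C>0$ with $f(x)\ge f(x_*)+c\|x-x_*\|^2-CP(x)$ near $x_*$. Since $\sigma P^{1/q}\ge CP$ for small $P$,

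$$\Phi(x;\sigma)\ge f(x_*)+c\|x-x_*\|^2\quad\text{near }x_*.$$

Apply this at $x_k$ and at $x_{k+1}$, and use $\Phi(x_{k+1};\sigma)\le\Phi(\hat y_k;\sigma)$. This proves part 2. □

## 7 Examples

We report no computations. The examples below place the hypotheses of Corollary 5.1 relative to the earlier ones.

**Example 7.1 (A point that passes the sequential tests).** Let $x=(a,b,c)\in\mathbb R^3$ and

$$f=-b-2c,\qquad g^1=c,\qquad g^2=2a^4-b^2-(c-a^2)^2.$$

The origin is not a KKT point, because $\nabla g^2(0)=0$.

Both constraints vanish at $(a,-a^2,0)$, and the multiplier $\mu=(1,1/(2a^2))$ gives $\nabla\mathcal L=(2a,0,0)$ there. Letting $a\to0$ shows that the origin satisfies AKKT, SAKKT and CAKKT. A sufficiently small increase of $c$ makes both constraints positive, so PAKKT holds too. All four regularity conditions therefore fail. The linear error bound also fails: at $(a,0,0)$ the violation is $a^4$, while the distance to $\mathcal F$ has order $a^2$.

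Abadie's condition holds at the origin, since every direction with a negative third component is feasible. Condition (PL) holds as well. Indeed, if $g^2=P>0$, then $c\le P\le2a^4$, and near the origin

$$\frac{\partial g^2}{\partial c}=2(a^2-c)\ge\sqrt2\,a^2\ge\sqrt P,$$

while $\partial g^1/\partial c=1$. By Theorem 5.1, Algorithm 1 with $p=1$ and (B1) cannot converge to the origin.

**Example 7.2 (Exponents between $1/2$ and $1$).** Let $x=(a,b)$, $g^1=b-a^{2j}$ and $g^2=a^2b$, with an integer $j\ge2$. Then $\mathcal F=\{b\le0\}$. For $b>0$, separating the cases $a^{2j}\le b/2$ and $a^{2j}>b/2$ gives

$$P\ge\min\{b/2,\ b\,(b/2)^{1/j}\}.$$

On the curve $b=a^{2j}$ we have $P=b^{1+1/j}$. The best exponent at the origin is thus $j/(j+1)$. Condition (EB$_1$) holds, and the linear error bound does not.

**Example 7.3 (Complementarity constraints).** Suppose that the constraints include $-G^i\le0$, $-H^i\le0$ and $G^iH^i\le0$. Then $|\min\{G^i,H^i\}|\le\max\{P,\sqrt P\}$.

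Assume a local linear error bound in terms of these minima and the violation of the remaining constraints. This holds, for instance, if the gradients of the vanishing $G^i$ and $H^i$ and of the remaining active constraints are linearly independent. Then $\operatorname{dist}(x,\mathcal F)=O(\sqrt{P(x)})$, so (EB$_2$) holds. Under the other hypotheses of Corollary 5.1(b), the method with $p=2$ accumulates only at B-stationary points, although it is not told which constraints are complementary.

## 8 Conclusions

Under (A1), (A2) and (B1), and in the absence of infeasible stationary accumulation points, the constraint assumptions of [1, Theorem 5.2] can be replaced by any error bound with exponent above $1/2$. All accumulation points of the modified SQP method are then KKT points, and its penalty parameter stays bounded. With models of degree $p$ the exponent drops to $1/(p+1)$ and the conclusion is B-stationarity. Theorems 5.2 and 5.3 show that this exponent is the exact threshold for deterministic evaluation bounds that do not depend on the dimension.

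The cost is a logarithmically growing number of subproblems per iteration, and these are convex in general only for $p=1$. We do not know whether the power of $\epsilon$ in Theorem 5.2 is optimal for $\theta<1$. The lower bound does not cover randomized methods.

## References

[1] Tzallas-Regas, G. and Rustem, B., *Switching stepsize strategies for SQP*, Imperial College London, 2010.

[2] Han, S. P., *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., Vol. 22, 1977.

[3] Bolte, J. and Pauwels, E., *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res., Vol. 41, 2016.

[4] Andreani, R., Martínez, J. M., Ramos, A., and Silva, P. J. S., *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., Vol. 26, 2016.

[5] Andreani, R., Martínez, J. M., Ramos, A., and Silva, P. J. S., *Strict constraint qualifications and sequential optimality conditions for constrained optimization*, Math. Oper. Res., Vol. 43, 2018.

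[6] Andreani, R., Fazzio, N. S., Schuverdt, M. L., and Secchin, L. D., *A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences*, SIAM J. Optim., Vol. 29, 2019.

[7] Gill, P. E., Kungurtsev, V., and Robinson, D. P., *A stabilized SQP method: global convergence*, IMA J. Numer. Anal., Vol. 37, 2017.

[8] Andreani, R., Haeser, G., Prado, R. W., and Secchin, L. D., *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, preprint, 2025.

[9] Kanzow, C. and Krüger, J., *Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization*, arXiv:2606.25567, 2026.

[10] Levin, E., Kileel, J., and Boumal, N., *Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy*, Math. Program., Vol. 199, 2023.

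[11] Olikier, G. and Waldspurger, I., *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., Vol. 35, 2025.

[12] Birgin, E. G. and Martínez, J. M., *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[13] Luo, Z.-Q., Pang, J.-S., and Ralph, D., *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.

[14] Meng, K. W. and Yang, X. Q., *Optimality conditions via exact penalty functions*, SIAM J. Optim., Vol. 20, 2010.

[15] Fletcher, R., *Practical Methods of Optimization*, 2nd ed., Wiley, 1987.

[16] Mayne, D. Q. and Polak, E., *A superlinearly convergent algorithm for constrained optimization problems*, Math. Program. Stud., Vol. 16, 1982.

[17] Cartis, C., Gould, N. I. M., and Toint, Ph. L., *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

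[18] Drusvyatskiy, D. and Lewis, A. S., *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., Vol. 43, 2018.

[19] Kornowski, G. and Shamir, O., *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., Vol. 23, 2022.

[20] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A., *Lower bounds for finding stationary points I*, Math. Program., Vol. 184, 2020.

[21] Bolte, J., Daniilidis, A., and Lewis, A., *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., Vol. 17, 2007.

[22] Robinson, S. M., *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal., Vol. 13, 1976.

[23] Boggs, P. T., Tolle, J. W., and Wang, P., *On the local convergence of quasi-Newton methods for constrained optimization*, SIAM J. Control Optim., Vol. 20, 1982.
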